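\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Po}{\mathbf{P}}
\newcommand{\Sy}{\mathbf{S}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PB}{\widehat{\mathbf{B}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title[Controller synthesis without faithfulness]{Controller synthesis for
bisimulation equivalence without faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tabuada proved that, in any category of systems with pullbacks, a faithful
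plant can be made bisimilar to a specification iff it simulates the
specification, which is then itself a controller. Faithfulness is an abstract
form of determinism or observability. This paper treats plants that lack it. In
every presheaf category, and with no assumption on the plant or the
specification, we give a necessary and sufficient condition for a controller to
exist and construct a most permissive one. The solution carries over to
transition systems, behavioral systems and continuous-time systems with
arbitrary state sets. In every category with pullbacks we characterize the
plants for which simulation remains sufficient under all changes of interface,
and those for which every achievable specification is a controller. For
presheaves we show that a finitely branching specification is a controller for
every plant that admits one iff it is bisimilar to its own square. Two examples
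mark the limits of the theory: a polynomial problem has a controller but no
smooth finite-dimensional one, and a piecewise linear problem has a controller
iff the continuum hypothesis holds.
\end{abstract}

\maketitle

\section{Introduction}
Bisimulation goes back to the work of Park~\cite{Park} and Milner~\cite{Milner}
on concurrent processes. It has become a standard way of saying that a large
system and a small one behave alike, for continuous as well as discrete
dynamics. In design, it lets one prescribe the behavior of a complicated closed
loop by means of a simple model. This leads to the following question.

\begin{problem}\label{Prob}
For which plants $P$ and specifications $S$ can one find a controller $C$ with
$C\parallel P$ bisimilar to $S$, and what should $C$ be?
\end{problem}

Tabuada~\cite{Tab08} gave one answer for many classes of systems at once. He
described bisimulation by the open maps of Joyal, Nielsen and
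Winskel~\cite{JNW}, and composition by a pullback over an interface, called the
mediator. His theorem says that a controller exists iff $P$ simulates $S$, and
that $C=S$ then works. It assumes that the plant is \emph{faithful}, which means
that the mediator reveals how a path of the plant continues. Hidden choices and
hidden parameters are thereby excluded.

We drop this assumption and obtain three kinds of results.
\begin{enumerate}
\item \emph{Arbitrary plants.} Theorem~\ref{Main} solves Problem~\ref{Prob} in
every presheaf category whose path objects are representable or empty. It also
allows moves that the controller cannot refuse, and specifications on signals
that the controller does not see. The controller can be realized as a transition
system, a continuous-time system with an arbitrary state set, or a behavioral
system, when the data are of that kind.

\item \emph{The exact range of Tabuada's conclusions.} In any category with
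pullbacks, Theorem~\ref{Plants} replaces faithfulness by a weaker condition that
is necessary and sufficient for the simulation criterion to hold under all
changes of mediator. It also shows that $C=S$ works for all achievable $S$ iff
$P\parallel P$ is bisimilar to $P$. Theorem~\ref{Specs} puts the hypothesis on
the specification instead: a finitely branching presheaf $S$ is a controller for
all plants that admit one iff $S\parallel S$ is bisimilar to $S$. With all labels
controllable, this gives polynomial-time cases for finite transition systems,
and decidable cases for timed automata, in which plant, specification and
controller may all be nondeterministic.

\item \emph{Obstructions.} A polynomial plant of dimension one and a polynomial
specification of dimension two can have a controller without having a smooth
finite-dimensional one (Theorem~\ref{Dim}). For a certain piecewise linear
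problem, existence of a controller is equivalent to the continuum hypothesis
(Theorem~\ref{CH}). So in general one has to leave the category of the data, and
one cannot rely on simulation tests between products of the data.
\end{enumerate}

The closest work on unfaithful plants concerns finite automata. Controllers
whose states are sets of pairs of plant and specification states were used by
Zhou, Kumar and Jiang~\cite{ZKJ}, and the idea is already present in the
equation solving of Larsen and Liu~\cite{LX}. Necessary and sufficient
conditions that can be checked in exponential time are due to
Takai~\cite{Takai} and, for a broader problem, to Wang et al.~\cite{Wang}.
Theorem~\ref{Main} takes this idea from states and single steps to paths of
arbitrary shape. For finite automata it returns what those authors proved.
Deterministic specifications for finite automata were treated by Sun, Lin and
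Chen~\cite{SLC}, linear systems by Vinjamoor and van der Schaft~\cite{VS}, and
equality of general behaviors by van der Schaft~\cite{vdS}.

\section{Notation}
Morphisms are composed by juxtaposition, from right to left. An \emph{object
over $A$} is an object $X$ with a morphism $x_a:X\to A$. A morphism $x:D\to X$
\emph{lies over} $a:D\to A$ if $x_ax=a$. The pullback of two objects over $A$ is
$X\times_AY$, with projections $\pi_1$ and $\pi_2$.

For a small category $\B$ we write $\PB$ for the category of presheaves, that is,
of functors $\B^{\mathrm{op}}\to\mathbf{Set}$. The objects of $\B$ are called
\emph{shapes} and are identified with the presheaves they represent. An element
$x\in X(D)$ is then a morphism $D\to X$, and its restriction along $f:E\to D$ is
$xf$. The empty presheaf is $0$.

Manifolds are finite-dimensional and second countable, and smooth means
$C^\infty$. A map on $[0,t)$ is \emph{piecewise smooth} if $[0,t)$ splits into
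finitely many intervals $[t_i,t_{i+1})$ on each of which the map extends smoothly
to the closure. We work in ZFC.

\section{Systems in categories}
We use two levels of generality. The first, that of~\cite{Tab08}, is an arbitrary
category $\Sy$ with binary pullbacks. The second is $\Sy=\PB$, where a system $X$
is given by its sets $X(D)$ of executions of each shape $D$, as in the presheaf
models of~\cite{JNW}. The two are linked as follows. If $\B$ is a small full
subcategory of $\Sy$, the \emph{nerve} $N:\Sy\to\PB$ is defined by
$NX(D)=\Sy(D,X)$, and it preserves pullbacks.

\subsection{Transition systems}
A transition system over a set $L$ of labels has a set $Q$ of states, one initial
state and a transition relation in $Q\times L\times Q$. It is \emph{finite} if
$Q$ and $L$ are. Let $\B$ have a state shape $\bullet$, a shape $\imath$ with one
morphism $\bullet\to\imath$, and for each $l\in L$ a shape $[l]$ with a source
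and a target morphism $\bullet\to[l]$. A transition system is a presheaf on $\B$,
whose elements of these shapes are its states, its initial state and its
$l$-transitions. A general presheaf may have any number of initial states and may
have parallel transitions.

\subsection{Control systems}
Fix $m$. A \emph{signal} of duration $t\ge0$ is a piecewise smooth map
$a:[0,t)\to\R^m$.

\begin{definition}
A \emph{trajectory system} consists of a set $M$ of states, a subset of initial
states, and a set of trajectories $(a,\bx)$, where $a$ is a signal of some
duration $t$ and $\bx:[0,t]\to M$. The set of trajectories contains all pairs of
duration zero and is closed under concatenation and under restriction to closed
subintervals. Intervals are translated to start at $0$ when necessary.
\end{definition}

A \emph{smooth control system} $\dot x=F(x,v)$, $a=h(x,v)$ has $x$ and $v$ in
manifolds and $F,h$ smooth. With piecewise smooth inputs $v$ and any set of
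initial states, it defines a trajectory system.

Let $\B$ consist of the intervals $[0,t]$, with translations into one another as
morphisms, and of a shape $\imath$ with one morphism $[0,0]\to\imath$
(compare~\cite{SSV}). The trajectories and initial states of a trajectory system
form a presheaf on $\B$. It lies over the presheaf of all signals, to which we
give one element of shape $\imath$.

\section{Bisimulation and open maps}
\subsection{General theory}
Fix a subcategory $\Po$ of $\Sy$, whose objects are called path objects.

\begin{definition}\label{Open}
A \emph{lifting problem} for $f:X\to Y$ along $e:D\to E$ is a pair $x:D\to X$,
$y:E\to Y$ with $fx=ye$. A \emph{solution} is a morphism $r:E\to X$ with $re=x$
and $fr=y$. The morphism $f$ is \emph{open}, \emph{faithful} or \emph{finitely
branching} if every lifting problem along a morphism of $\Po$ has, respectively,
at least one, at most one, or finitely many solutions.
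\end{definition}

Identities are open, and composites and pullbacks of open morphisms are
open~\cite{JNW}. An object over $A$ is called faithful or finitely branching if
its morphism to $A$ is.

\begin{definition}
Let $X$ and $Y$ be objects over $A$, and consider spans
$X\xleftarrow{\alpha}Z\xrightarrow{\beta}Y$ with $x_a\alpha=y_a\beta$. We say that
$Y$ \emph{simulates} $X$ if there is such a span with $\alpha$ open. We write
$X\sim_AY$, and call $X$ and $Y$ \emph{bisimilar}, if there is one with both
$\alpha$ and $\beta$ open.
\end{definition}

When $\Sy=\PB$ we always assume that each path object is a shape or $0$. A
morphism of $\Po$ between shapes is an \emph{extension}, and $D$ is a
\emph{starting shape} if $0\to D$ belongs to $\Po$. A morphism of presheaves is
thus open iff it is onto on starting shapes and lifts extensions.

\subsection{Examples}
\subsubsection{Transition systems}
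Let the nonidentity morphisms of $\Po$ be $0\to\imath$ and the source morphisms,
and let $A$ be the terminal presheaf. The image of a span of open maps is a
bisimulation relation containing the pair of initial states. Conversely, such a
relation gives a span, made of the related pairs and the pairs of transitions
between them. So $\sim_A$ is ordinary bisimilarity, as it is for the linear path
objects used in~\cite{JNW,Tab08}.

\subsubsection{Control systems}
Let the nonidentity morphisms of $\Po$ be $0\to\imath$ and the inclusions
$[0,0]\subset[0,t]$, and let $A$ be the presheaf of signals. By the same argument,
two trajectory systems are bisimilar iff there is a relation between their states
with two properties. Every initial state of either system is related to an
initial state of the other. From related states, every trajectory of either
system is matched by one of the other, with the same signal, along which the
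states remain related.

\section{Composition as a pullback}
\subsection{General theory}
Following~\cite{Tab08}, the composition of two systems through a mediator $A$ is
$X\times_AY$. We need two facts about it, valid in any category with pullbacks.

\begin{lemma}\label{Cong}
The relation $\sim_A$ is an equivalence, and $X\sim_AX'$ implies
$X\times_AY\sim_AX'\times_AY$.
\end{lemma}

\begin{proof}
Spans of open maps compose by pullback. If $\alpha$ is open, so is
$\alpha\times_A1_Y$, which is a pullback of $\alpha$.
\end{proof}

\begin{lemma}\label{Drop}
Let $\zeta:W\to X\times_AY$ be open, and suppose that the induced morphism
$W\to A$ is open. Then $\pi_1\zeta:W\to X$ is open.
\end{lemma}

\begin{proof}
Let $e:D\to E$ be in $\Po$, and let $w:D\to W$ and $x:E\to X$ satisfy
$\pi_1\zeta w=xe$. Since $W\to A$ is open, there is $w':E\to W$ over $x_ax$ with
$w'e=w$. The morphism $(x,\pi_2\zeta w'):E\to X\times_AY$ restricts along $e$ to
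$\zeta w$. Since $\zeta$ is open, it equals $\zeta r$ for some $r$ with $re=w$.
Then $\pi_1\zeta r=x$.
\end{proof}

\subsection{Examples}
For transition systems the pullback over the terminal presheaf is the product
synchronized on all labels. For trajectory systems the pullback over the signals
has pairs of states as states, pairs of initial states as initial states, and
pairs of trajectories with a common signal as trajectories. Both are written
$\parallel$.

\section{Existence and synthesis of controllers for arbitrary plants}
\subsection{General theory}
The data of the problem are:
\begin{enumerate}
\item a plant $P$, with a morphism $p_a:P\to A$ to the mediator and a morphism
$p_o:P\to O$ to an object of specified signals;
\item a specification $s_o:S\to O$;
\item a set $\U$ of morphisms, describing moves that the controller must accept.
When $\Sy=\PB$ these are morphisms between shapes.
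\end{enumerate}

\begin{definition}\label{Ctrl}
A \emph{controller} is a morphism $c_a:C\to A$ such that
$C\times_AP\sim_OS$ and every lifting problem for $c_a$ along a member of $\U$
has a solution. The \emph{basic problem} is the case $O=A$, $p_o=p_a$,
$\U=\emptyset$.
\end{definition}

The basic problem is the one studied in~\cite{Tab08}. Theorem~6.3 there states
that, if $\Sy$ has binary pullbacks and $P$ is faithful, a controller exists iff
$P$ simulates $S$, and that $S$ is then a controller. Simulation is necessary for
every plant, as one sees by composing a span with the projection to $P$.

For the rest of this subsection let $\Sy=\PB$. One path of the controller may run
alongside many paths of the plant, and it has to be correct for all of them. We
therefore record which paths of the specification each of them is imitating.
Shorter paths must be recorded as well, since a plant path may be compatible with
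only part of what the controller has seen.

\begin{definition}
An \emph{estimate} $R$ of shape $D$ consists of an element $a_R\in A(D)$ and, for
each $f:E\to D$ in $\B$, a relation $R_f\subseteq P(E)\times S(E)$, such that
$(x,s)\in R_f$ implies:
\begin{enumerate}
\item[(E1)] $p_ax=a_Rf$ and $p_ox=s_os$;
\item[(E2)] $(xg,sg)\in R_{fg}$ for every morphism $g$ of $\B$ into $E$.
\end{enumerate}
We write $R_1$ for the relation indexed by the identity of $D$.
\end{definition}

The estimates form a presheaf $\Pi$, with restriction given by $a_{Rf}=a_Rf$ and
$(Rf)_g=R_{fg}$. It lies over $A$ through $R\mapsto a_R$.

\begin{definition}
A subpresheaf $K\subseteq\Pi$ is a \emph{joint simulation} if the following hold
for every shape $D$ and every $R\in K(D)$.
\begin{enumerate}
\item[(J1)] If $D$ is a starting shape and $x\in P(D)$ lies over $a_R$, then
$(x,s)\in R_1$ for some $s$.
\item[(J2)] If $e:E\to D$ is an extension, $x\in P(D)$ lies over $a_R$, and
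$(xe,s)\in R_e$, then $(x,s')\in R_1$ for some $s'$ with $s'e=s$.
\item[(J3)] If $e:D\to E$ is an extension, $s'\in S(E)$ and $(x,s'e)\in R_1$, then
there are $R'\in K(E)$ and $x'\in P(E)$ with $R'e=R$, $x'e=x$ and
$(x',s')\in R'_1$.
\item[(J4)] If $e:D\to E$ is in $\U$ and $a'\in A(E)$ satisfies $a'e=a_R$, then
there is $R'\in K(E)$ with $R'e=R$ and $a_{R'}=a'$.
\end{enumerate}
We say that $K$ \emph{covers} $S$ if, for every starting shape $D$ and every
$s\in S(D)$, there are $R\in K(D)$ and $x$ with $(x,s)\in R_1$.
\end{definition}

Any union of joint simulations is a joint simulation, so there is a largest one,
$K^*$. It can be obtained from $\Pi$ by repeatedly deleting the estimates that
have a deleted restriction or that violate (J1)--(J4) relative to those still
present, taking intersections at limit stages. No member of a joint simulation is
ever deleted, and what remains at the end is a joint simulation. If $\B$, $A$, $P$
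and $S$ are finite, then $\Pi$ is finite and so is this process.

\begin{theorem}\label{Main}
Let $\Sy=\PB$, with each path object a shape or $0$. For any plant, specification
and set $\U$, the following are equivalent:
\begin{enumerate}
\item a controller exists;
\item $K^*$ covers $S$;
\item $K^*\to A$ is a controller.
\end{enumerate}
Moreover, $K^*$ is most permissive: every controller has a morphism to $K^*$
over~$A$.
\end{theorem}

\begin{proof}
Assume (1). Let $C$ be a controller and let
$S\xleftarrow{\gamma}Z\xrightarrow{\zeta}C\times_AP$ be a span of open maps over
$O$. For $c\in C(D)$ define $R=\chi(c)$ by $a_R=c_ac$ and
\[
R_f=\{(x,\gamma z)\mid z\in Z(E),\ \zeta z=(cf,x)\},\qquad f:E\to D.
\]
Condition (E1) holds because $(cf,x)$ is in the pullback and the span commutes
over $O$. Condition (E2) follows by restricting $z$. Also $\chi(cf)=\chi(c)f$.
Thus $\chi:C\to\Pi$ is a morphism over $A$. We check that its image $K$ is a joint
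simulation. Let $R=\chi(c)$.

In (J1), the element $(c,x)$ equals $\zeta z$ for some $z$, since $\zeta$ is onto
on starting shapes. Take $s=\gamma z$.

In (J2), there is $z$ with $\zeta z=(c,x)e$ and $\gamma z=s$. Openness of $\zeta$
gives $z'$ with $z'e=z$ and $\zeta z'=(c,x)$. Take $s'=\gamma z'$.

In (J3), there is $z$ with $\zeta z=(c,x)$ and $\gamma z=s'e$. Openness of
$\gamma$ gives $z'$ with $z'e=z$ and $\gamma z'=s'$. Write $\zeta z'=(c',x')$ and
take $R'=\chi(c')$. Since $c'e=c$, we have $R'e=R$.

In (J4), the lifting property of $c_a$ gives $c'$ over $a'$ with $c'e=c$. Take
$R'=\chi(c')$.

Hence $K\subseteq K^*$, which proves the last assertion of the theorem. If $D$ is
a starting shape and $s\in S(D)$, then $s=\gamma z$ for some $z$. Writing
$\zeta z=(c,x)$ we get $(x,s)\in\chi(c)_1$. So (2) holds.

Assume (2), and put
\[
Z(D)=\{(R,x,s)\mid R\in K^*(D),\ (x,s)\in R_1\}.
\]
This is a presheaf by (E2). By (E1), the formulas $\gamma(R,x,s)=s$ and
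$\zeta(R,x,s)=(R,x)$ define a span between $S$ and $K^*\times_AP$ over $O$. The
morphism $\zeta$ is onto on starting shapes by (J1) and lifts extensions by (J2).
The morphism $\gamma$ is onto on starting shapes because $K^*$ covers $S$, and it
lifts extensions by (J3). Finally, (J4) is the lifting property along $\U$. So (3)
holds, and (3) implies (1).
\end{proof}

\subsection{Examples}
\subsubsection{Transition systems}
Take $A=O$ terminal, and let $\U$ consist of the source morphisms of the
uncontrollable labels. A controller must then enable these labels in every state.
An estimate of shape $\bullet$ is just a relation between plant and specification
states. If $K^*$ covers $S$, keep any one of its initial states and merge parallel
transitions with equal labels. Since $P$ and $S$ have one initial state each, the
result is an ordinary transition system that is still a controller. For finite
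systems it has at most $2^{|Q_P||Q_S|}$ states, in agreement
with~\cite{ZKJ,Takai,Wang}.

\subsubsection{Control systems}
Let $\Sigma_P$ and $\Sigma_S$ be trajectory systems with state sets $M_P$ and
$M_S$. Call a relation in $M_P\times M_S$ \emph{initial} if it relates every
initial plant state to some initial specification state. A \emph{tube} is a
signal $a$, of duration $t$ say, together with relations $\rho(\tau)$ for
$0\le\tau\le t$, having the following property. Whenever $(x,s)\in\rho(\tau_0)$
and $\bx$ is a plant trajectory from $x$ on $[\tau_0,\tau_1]\subseteq[0,t]$ with
signal $a$, there is a specification trajectory $\bs$ from $s$ on that interval,
with signal $a$, such that $(\bx(\tau),\bs(\tau))\in\rho(\tau)$ throughout.

\begin{corollary}\label{Tubes}
There is a trajectory system $\Sigma_C$ with $\Sigma_C\parallel\Sigma_P$ bisimilar
to $\Sigma_S$ iff there is a family $\K$ of relations such that:
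\begin{enumerate}
\item every initial specification state is related to an initial plant state by
an initial member of $\K$;
\item if $(x,s)\in\rho_0\in\K$ and $(a,\bs)$ is a specification trajectory from
$s$, then there are a plant trajectory $(a,\bx)$ from $x$ and a tube $(a,\rho)$
with values in $\K$ such that $\rho(0)=\rho_0$ and
$(\bx(\tau),\bs(\tau))\in\rho(\tau)$ for all $\tau$.
\end{enumerate}
One can then take for $\Sigma_C$ the state set $\K$, with its initial members as
initial states and the tubes with values in $\K$ as trajectories.
\end{corollary}

\begin{proof}
If a controller exists, $K^*$ covers $\Sigma_S$. Estimates of shape $[0,0]$ are
relations, so we may put $\K=K^*([0,0])$. Covering, (J1) and (E2) give (1). For
$R\in K^*([0,t])$, let $\rho(\tau)$ be the restriction of $R$ to the point $\tau$.
Applying (J2) and (E2) to the restrictions of $R$ to subintervals shows that
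$(a_R,\rho)$ is a tube. Now (J3) and (E2) give (2).

Conversely, tubes are closed under restriction. They are closed under
concatenation too: split the plant trajectory at the junction and concatenate the
two matching trajectories. So $\Sigma_C$ is a trajectory system. Relate
$(\rho_0,x)$ to $s$ when $(x,s)\in\rho_0$. Initial states and trajectories of the
closed loop are matched by the definitions of initial relation and of tube. Those
of the specification are matched by (1) and (2).
\end{proof}

The states of this controller are relations, even when the data are smooth. The
next result shows that one cannot always do with a manifold. Take signals
$(u,r,y,w)\in\R^4$ and the following systems, with all states initial:
\begin{align}
\Sigma_P:&\quad \dot\theta=0,\quad y=r\theta,
 &&\text{inputs }u,r,w;\label{Plant}\\
\Sigma_S:&\quad \dot\theta=0,\quad\dot z=\theta z+u,\quad y=r\theta,\quad w=rz,
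 &&\text{inputs }u,r.\label{Spec}
\end{align}
The parameter $\theta\in\R$ stays hidden for as long as $r=0$.

\begin{theorem}\label{Dim}
For \eqref{Plant} and \eqref{Spec} there is a trajectory system $\Sigma_C$ with
$\Sigma_C\parallel\Sigma_P$ bisimilar to $\Sigma_S$. No smooth control system has
this property, whatever its set of initial states.
\end{theorem}

\begin{proof}
Let the states of $\Sigma_C$ be the functions $\varphi:\R\to\R$, all of them
initial. A signal and a curve $\tau\mapsto\varphi_\tau$ form a trajectory if
$\tau\mapsto\varphi_\tau(\theta)$ solves $\dot z=\theta z+u$ for each $\theta$, and
if at each time $(y,w)=(r\eta,r\varphi_\tau(\eta))$ for some $\eta\in\R$. In closed
loop we have $y=r\theta$, and the last condition becomes
$w=r\varphi_\tau(\theta)$. Hence the graph of the surjection
$(\varphi,\theta)\mapsto(\theta,\varphi(\theta))$ is a bisimulation.

Now suppose that $\dot c=F(c,v)$, $(u,r,y,w)=h(c,v)$ is a smooth controller, with
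$c\in M$, $v\in V$ and $\dim M=n$. Fix a bisimulation relation. Call $c$
\emph{blind} if $(c,\theta)$ is related to a specification state for every
$\theta\in\R$.

\emph{Step 1.} Suppose $(c,\theta)$ is related to $(\theta',z)$. Match a
specification trajectory with $r\equiv1$ and read the signal at time $0$. This
shows that $\theta'=\theta$ and that some $v$ satisfies
\begin{equation}\label{Probe}
r(c,v)=1,\qquad y(c,v)=\theta,\qquad w(c,v)=z.
\end{equation}

\emph{Step 2.} Let $k=n+1$. We claim that for distinct $\theta_1,\dots,\theta_k$
and arbitrary $z_1,\dots,z_k$ there is a blind $c$ with $(c,\theta_i)$ related to
$(\theta_i,z_i)$ for all $i$. The controller has an initial state $c_0$, because
the specification has one. Each $(c_0,\theta)$ is initial, so it is related to
some $(\theta,z^0(\theta))$. The linear system $\dot z_i=\theta_iz_i+u$,
$1\le i\le k$, has a nonsingular Vandermonde matrix as its controllability matrix.
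Hence some smooth $u$ on $[0,1]$ steers $(z^0(\theta_i))_i$ to $(z_i)_i$. Match
the specification trajectory from $(\theta_1,z^0(\theta_1))$ with signal
$(u,0,0,0)$. This gives a controller trajectory with that signal from $c_0$ to
some $c$. The plant accepts the signal from every $\theta$. Matching the resulting
closed-loop trajectories shows that each $(c,\theta)$ is related to the state
reached from $(\theta,z^0(\theta))$ under $u$. This proves the claim.

\emph{Step 3.} On the open set $\Omega=\{r\ne0\}\subseteq M\times V$ define
$g=(g_1,g_2)=(y/r,w/r)$. We claim that $\partial g/\partial v$ has rank at most
one at $(c,v)\in\Omega$ when $c$ is blind. Otherwise $g(c,\cdot)$ is a submersion
near $v$. There are then $v',v''$ near $v$ at which $g_1(c,\cdot)$ has a common
value $\theta$ and nonzero derivative, while $g_2(c,v')\ne g_2(c,v'')$. Choose $z$
with $(c,\theta)$ related to $(\theta,z)$. The implicit function theorem gives a
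smooth feedback $\kappa$ near $c$ with $\kappa(c)=v'$ and
$g_1(\cdot,\kappa(\cdot))\equiv\theta$. The short controller trajectory from $c$
under $\kappa$ satisfies $y=r\theta$, so it gives a closed-loop trajectory from
$(c,\theta)$. Matching it yields $w=rz$ at time $0$, that is, $g_2(c,v')=z$. In the
same way $g_2(c,v'')=z$, a contradiction.

\emph{Step 4.} Consider the smooth map
\[
G(c,v_1,\dots,v_k)=\big(g(c,v_1),\dots,g(c,v_k)\big)\in\R^{2k},
\]
defined on an open subset of $M\times V^k$. By Step~3 its rank is at most
$n+k<2k$ wherever $c$ is blind. By Step~2 and \eqref{Probe}, every point
$(\theta_i,z_i)_{i\le k}$ with distinct $\theta_i$ is therefore a critical value of
$G$. This contradicts Sard's theorem, by which the critical values of a smooth map
have measure zero.
\end{proof}

\section{The specification as a controller}
\subsection{General theory}
We now determine when the simpler answer of~\cite{Tab08} remains correct. This
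section concerns the basic problem, and we write $\times$ and $\sim$ for
$\times_A$ and $\sim_A$.

\begin{definition}
An object $X$ over $A$ is \emph{determinate} if there is an open morphism
$\varepsilon:V\to X\times X$ such that $\pi_1\varepsilon$ is open. It is
\emph{idempotent} if $X\times X\sim X$.
\end{definition}

A determinate object is idempotent, by the span $(\pi_1\varepsilon,\varepsilon)$.
A faithful object is determinate, with $\varepsilon$ the diagonal. Indeed, if $x$
and $(r,r')$ form a lifting problem for the diagonal, then $r$ and $r'$ solve the
same lifting problem for $x_a$. So $r=r'$, and $r$ is the required solution.

A \emph{change of mediator} is a morphism $A'\to A$. It turns $P$ into the plant
$P'=A'\times_AP$ over $A'$. Taking $A'=A$ and $P$ faithful in the next theorem
gives \cite[Theorem~6.3]{Tab08}.

\begin{theorem}\label{Plants}
Let $P$ be a plant over $A$ in a category with binary pullbacks, with any path
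subcategory. For the basic problem the following are equivalent:
\begin{enumerate}
\item $P$ is determinate;
\item after any change of mediator, every specification simulated by $P'$ is its
own controller;
\item after any change of mediator, every specification simulated by $P'$ has a
controller.
\end{enumerate}
Furthermore, $P$ is idempotent iff every specification over $A$ that has a
controller is its own controller.
\end{theorem}

\begin{proof}
Assume (1). Pulling back along $A'\to A$ preserves open morphisms and takes
products over $A$ to products over $A'$. So $P'$ is determinate, and it is enough
to prove (2) for $A'=A$. Let $\varepsilon:V\to P\times P$ witness (1), and let
$S\xleftarrow{\gamma}Z\xrightarrow{\delta}P$ be a span over $A$ with $\gamma$ open.
Let $W$ be the pullback of $\varepsilon$ along
$\delta\times1:Z\times P\to P\times P$. The composite
\[
W\longrightarrow Z\times P\xrightarrow{\ \gamma\times1\ }S\times P
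\]
is open. Since $Z\times P$ is the pullback of $\pi_1:P\times P\to P$ along
$\delta$, the morphism $W\to Z$ is the pullback of $\pi_1\varepsilon$ along
$\delta$. Hence $W\to Z\to S$ is open as well, and $S\times P\sim S$.

Clearly (2) implies (3). Assume (3), and change the mediator along $p_a$. The new
plant is $\pi_1:P\times P\to P$. Through the diagonal it simulates the
specification $1_P:P\to P$. So there are an object $C$ over $P$ and open morphisms
$\gamma:W\to P$ and $\zeta:W\to(P\times P)\times_PC$ that commute over $P$. Thus
$\gamma$ is the morphism to $P$ induced by $\zeta$. By Lemma~\ref{Drop}, the
component $\varepsilon:W\to P\times P$ of $\zeta$ is open. Since
$\pi_1\varepsilon=\gamma$, we have (1).

Finally, if $P$ is idempotent and $C\times P\sim S$, Lemma~\ref{Cong} gives
$S\times P\sim C\times P\times P\sim C\times P\sim S$. Conversely, the
specification $S=P$ has the controller $1_A$, and it is its own controller only if
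$P\times P\sim P$.
\end{proof}

We next leave the plant arbitrary and restrict the specification.

\begin{theorem}\label{Specs}
Consider the basic problem, and call $S$ \emph{self-enforcing} if
$S\times P\sim S$ for every plant $P$ for which $S$ has a controller.
\begin{enumerate}
\item In any category with binary pullbacks, determinate specifications are
self-enforcing, and self-enforcing specifications are idempotent.
\item In $\PB$, a finitely branching specification is self-enforcing iff it is
idempotent.
\end{enumerate}
\end{theorem}

Part (2) does not follow from a formal calculation like the one for plants, and
we shall see that it is false without finite branching. It rests on the following
absorption property.

\begin{lemma}\label{Absorb}
Let $S,X,Y$ be presheaves over $A$, with $S$ finitely branching. If
$S\sim S\times X\times Y$, then $S\sim S\times Y$.
\end{lemma}

\begin{proof}
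\emph{Step 1: passage to transition systems.} For a presheaf $X$ over $A$, let
$T(X)$ have as states an initial state $*$ and the elements of all the sets
$X(D)$, taken disjointly. Its transitions are
\[
*\xrightarrow{(D,a)}x,\qquad x\xrightarrow{\ f\ }xf,\qquad
xe\xrightarrow{(e,a)}x.
\]
Here $x\in X(D)$ lies over $a$. In the first case $D$ is a starting shape, in the
second $f$ is any morphism of $\B$ into $D$, and in the third $e$ is any extension
into $D$. Call $(D,a)$ the type of $x$, and give $*$ a type of its own. The type of
the target of a transition is determined by the label and the type of the source.
Hence $T(X\times Y)$ and $T(X)\parallel T(Y)$ have the same reachable part.

Moreover, $X\sim Y$ iff $T(X)$ and $T(Y)$ are bisimilar; compare the path
bisimulations of~\cite{JNW}. Indeed, the image of a span of open maps, together
with $(*,*)$, is a bisimulation. Conversely, a bisimulation remains one when the
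pairs of unequal type are removed. The pairs other than $(*,*)$ then form a
subpresheaf of $X\times Y$, because of the transitions labeled $f$. Its
projections are open because of the other transitions.

\emph{Step 2: finite approximations.} Let $\Lambda$ be a finite set of labels.
Declare all states $\equiv_{\Lambda,0}$-equivalent. Put
$q\equiv_{\Lambda,n+1}q'$ if, for each $l\in\Lambda$, the $l$-successors of $q$
and of $q'$ meet the same $\equiv_{\Lambda,n}$-classes. Each of these equivalences
has finitely many classes, and they become finer as $\Lambda$ and $n$ grow. Let
$\equiv$ be their intersection, and compare systems through their initial states.
Bisimilar systems are $\equiv$-equivalent. We claim that
\begin{equation}\label{HM}
T(S)\equiv T(X')\quad\Longrightarrow\quad S\sim X'
\end{equation}
for every presheaf $X'$ over $A$. This is the one-sided form of the
Hennessy--Milner theorem~\cite{HM,vG}, and we include the argument.

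Let $q\equiv q'$ with $q$ in $T(S)$. By finite branching, $q$ has finitely many
$l$-successors $q_1,\dots,q_k$. Let $q''$ be an $l$-successor of $q'$. For each
$(\Lambda,n)$ with $l\in\Lambda$, some $q_j$ is $\equiv_{\Lambda,n}$-equivalent to
$q''$. The pairs $(\Lambda,n)$ are directed and $k$ is finite, so one $j$ serves
for all of them, and $q_j\equiv q''$. In the other direction, fix $j$. Choose
$(\Lambda,n)$, with $l\in\Lambda$, that separates any two of $q_1,\dots,q_k$ that
are not $\equiv$-equivalent. Some $l$-successor $q''$ of $q'$ satisfies
$q''\equiv_{\Lambda,n}q_j$. We have just seen that $q''\equiv q_i$ for some $i$.
The choice of $(\Lambda,n)$ gives $q_i\equiv q_j$, so $q''\equiv q_j$. Thus
$\equiv$ is a bisimulation between $T(S)$ and $T(X')$, proving \eqref{HM}.

\emph{Step 3: powers stabilize.} By induction on $n$, the relation
$\equiv_{\Lambda,n}$ is a congruence for $\parallel$, and its classes form a finite
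commutative semigroup $H_n$. Indeed, the $l$-successors of a pair of states are
the pairs of $l$-successors. So recording the classes of successors embeds
$H_{n+1}$ in $(2^{H_n})^\Lambda$, where subsets of $H_n$ are multiplied
elementwise.

We claim that for each $n$ there is $k\ge1$ with $h^k=h^{k+1}$ for all
$h\in H_n$. This is clear for $n=0$. The inductive step is a classical observation
on commutative semigroups (see~\cite{Perrot}). Suppose $k$ works for $H_n$, let
$d=|H_n|$, and let $J\subseteq H_n$. In a product of $dk$ elements of $J$, some
element occurs at least $k$ times, and one more copy can be inserted without
changing the product. In a product of $dk+1$ elements, some element occurs at
least $k+1$ times, and one copy can be removed. So $J^{dk}=J^{dk+1}$, and $dk$
works for $H_{n+1}$.

\emph{Step 4: conclusion.} Fix $(\Lambda,n)$ and let $s,x,y\in H_n$ be the classes
of $T(S)$, $T(X)$ and $T(Y)$. The hypothesis gives $s=sxy$, hence $s=sx^ky^k$, and
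therefore
\[
sy=sx^ky^{k+1}=sx^ky^k=s.
\]
Thus $T(S)\equiv T(S\times Y)$, and \eqref{HM} gives $S\sim S\times Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Specs}]
Let $\varepsilon:V\to S\times S$ witness that $S$ is determinate, and let
$S\xleftarrow{\gamma}Z\xrightarrow{\zeta}C\times P$ be a span of open maps over
$A$. Let $W$ be the pullback of $\varepsilon$ and
$1\times\gamma:S\times Z\to S\times S$. Both projections of $W$ are open. Hence so
are the composites
\[
W\longrightarrow V\xrightarrow{\ \pi_1\varepsilon\ }S,\qquad
W\longrightarrow S\times Z\xrightarrow{\ 1\times\zeta\ }S\times C\times P
\cong(S\times P)\times_S(S\times C).
\]
The first is the morphism to $S$ induced by the second. By Lemma~\ref{Drop},
$W\to S\times P$ is open, so $S\sim S\times P$. Next, if $S$ is self-enforcing, the
plant $P=S$ with the controller $1_A$ shows that $S\times S\sim S$. This proves
(1).

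For (2), let $S$ be idempotent and finitely branching, and let $C\times P\sim S$.
Then $S\sim S\times S\sim S\times C\times P$, and Lemma~\ref{Absorb} gives
$S\sim S\times P$.
\end{proof}

\subsection{Examples}
\subsubsection{Transition systems}
A transition system is determinate iff any two states reached by the same word
enable the same labels. For sufficiency take $V$ to be the reachable part of
$X\parallel X$. For necessity lift a reachable pair to $V$, and then lift a
transition of its first component. This is the strong form of Milner's
determinacy~\cite{Milner}, whence the name.

No change of mediator is needed to see that the simulation criterion fails for
every other plant. Suppose that $wl$ is a run of $P$, and that some state reached
by $w$ does not enable $l$. The specification consisting of the single path $wl$
is simulated by $P$. Any controller has to allow $w$, after which the closed loop
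may refuse $l$.

Finite branching means here that each state has finitely many successors for each
label. Theorems~\ref{Plants} and~\ref{Specs} give the following.

\begin{corollary}\label{Poly}
Let $P$ and $S$ be finite transition systems, or timed automata without silent
transitions, with all labels controllable. Suppose that at least one of them is
idempotent. Then a controller exists iff $S\parallel P$ is bisimilar to $S$. Both
the hypothesis and the criterion are decidable, in polynomial time in the finite
case.
\end{corollary}

\begin{proof}
A timed automaton defines a finitely branching transition system labeled by
actions and delays, and $\parallel$ corresponds to the product of timed automata
with disjoint clocks. So the two theorems apply in both cases. Bisimilarity is
decidable in polynomial time for finite transition systems~\cite{KS}, and it is
decidable for timed automata~\cite{Cerans}.
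\end{proof}

For an illustration, write $\langle F_1,\dots,F_k\rangle$ for the system that
moves by a label $\star$ to one of $k$ states, the $j$th of which enables exactly
the labels in $F_j$ and then stops. Composition takes pairwise intersections of
these sets. Let
\[
P=\langle\{a,b\},\{a,c\}\rangle,\qquad S=\langle\{a,b\},\{a\},\emptyset\rangle.
\]
Neither system is determinate, and $P$ is not idempotent. The system $S$ is
idempotent and $S\parallel P\sim S$. No deterministic controller works, since it
would produce at most two of the three sets.

Finite branching cannot be dropped from Theorem~\ref{Specs}(2). The example below
realizes a group by sums of sets of sequences, an idea from Trnkov\'a's
representation of commutative semigroups~\cite{Trnkova}. Take
$L=\N^2\cup\{\star\}$.
\begin{itemize}
\item For $F\subseteq\N^2$, the state $q_F$ enables exactly the labels in
$\N^2\setminus F$ and then stops.
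\item For $u\in\N^\N$, the state $r_u$ moves by $\star$ to each $q_F$ such that
$|F\cap(\{n\}\times\N)|\le u_n$ for all $n$.
\item For $i\in\mathbb Z/2$, let $U_i$ be the set of sequences that tend to
infinity and eventually have parity $i$. The initial state of $T_i$ moves by
$\star$ to each $r_u$ with $u\in U_i$.
\end{itemize}
Then $q_F\parallel q_G\sim q_{F\cup G}$, and so $r_u\parallel r_v\sim r_{u+v}$.
Splitting each large term into two nearly equal parts of the right parities shows
that $U_i+U_j=U_{i+j}$. Hence $T_i\parallel T_j\sim T_{i+j}$. Distinct $q_F$ are not
bisimilar, so neither are distinct $r_u$, and $T_0\not\sim T_1$. Thus $S=T_0$ is
idempotent, and for $P=T_1$ it has the controller $T_1$. Yet
$S\parallel P\sim T_1\not\sim S$.

\subsubsection{Control systems}
Consider a plant with a hidden reserve: $\dot x=-u^2$, $x\ge0$, with signal $u$
and all states initial. It is not determinate, since $x=0$ refuses signals that
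$x=1$ accepts. It is idempotent, since the graph of $(x,x')\mapsto\min(x,x')$ is a
bisimulation. By Theorem~\ref{Plants}, every specification that has a controller
for this plant is its own controller. So a continuum of hidden states does not by
itself cause the behavior seen in Theorem~\ref{Dim}.

\section{Further examples and discussion}
\subsection{Discrete-event systems}
The general tests of~\cite{Takai,Wang} take exponential time. Polynomial tests
were known for deterministic plants~\cite{Tab04,Tab08} and for deterministic
specifications~\cite{SLC}, and Zhou and Kumar~\cite{ZK} studied the restriction to
deterministic controllers. When all labels are controllable and states are
unmarked, Corollary~\ref{Poly} contains the first two cases, and the example
following it lies outside all three. Unlike~\cite{SLC,Tab04,ZK}, that corollary
does not deal with uncontrollable labels. For those we have only
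Theorem~\ref{Main}.

\subsection{Behavioral systems}
In this subsection an interval is a bounded open interval containing $0$. As
in~\cite{Tab08}, a behavioral system is a set together with a family of curves in
it, each defined on an interval. Morphisms are the maps that take curves to
curves. Pullbacks are formed on the underlying sets, with pairs of curves as
curves.

Regard an interval $I$ as the system whose curves are the inclusions of intervals
$J\subseteq I$. These systems form a full subcategory $\B$, which is the poset of
intervals. Let $\Po$ be the full subcategory on $\B$ and the empty system. The set
$NX(I)$ consists of the curves on $I$ all of whose restrictions belong to $X$. A
morphism is open iff its nerve is, every shape being a starting shape. Let $\U$ be
any set of morphisms of $\B$.

\begin{proposition}
A behavioral plant and specification have a behavioral controller iff the
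presheaf $K^*$ built from their nerves covers $NS$.
\end{proposition}

\begin{proof}
Necessity follows by applying $N$ and Theorem~\ref{Main}. For sufficiency we first
unfold an arbitrary presheaf $G$ into a behavioral system $G^\sharp$.

A \emph{history} is a sequence $h=(x_0,J_1,x_1,\dots,J_n,x_n)$ with
$x_i\in G(I_i)$, with intervals $J_i\subseteq I_{i-1}\cap I_i$, and with
$x_{i-1}|J_i=x_i|J_i$. For $n>0$ let $h^-$ be $h$ without its last two terms.
Define a curve $b_h$ on $I_n$ by $b_h(t)=b_{h^-}(t)$ if $n>0$ and $t\in J_n$, and by
$b_h(t)=(h,t)$ otherwise. The points of $G^\sharp$ are the values of these curves,
and its curves are their restrictions to intervals.

Define $u:NG^\sharp\to G$ by $u(b_h|J)=x_n|J$. To see that this is well defined,
note that if $n>0$ and $J\subseteq J_n$, replacing $h$ by $h^-$ changes neither
$b_h|J$ nor $x_n|J$. Once no such replacement is possible, $h$ is the longest
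history occurring in the values of $b_h|J$, so it is determined by that curve. The
morphism $u$ is onto, by histories with $n=0$. It is open, because an extension
$x'$ of $x_n|J$ is lifted by the history $(h,J,x')$.

For any $g:G\to NY$, the map $(h,t)\mapsto(gx_n)(t)$ sends $b_h$ to $gx_n$, by
induction on $n$. It is therefore a morphism $G^\sharp\to Y$ with nerve $gu$. It is
the only one, since every point of $G^\sharp$ lies on a curve in $NG^\sharp$.

Suppose now that $K^*$ covers $NS$. Put $C=(K^*)^\sharp$, with the morphism to $A$
induced by $K^*\to NA$. It has the lifting property along $\U$, because $u$ and
$K^*\to NA$ do. The morphism $N(C\times_AP)\to K^*\times_{NA}NP$ is a pullback of
$u$, hence open. By Theorem~\ref{Main} and Lemma~\ref{Cong}, $N(C\times_AP)$ and
$NS$ are joined by a span of open maps over $NO$, with vertex $G$ say. Then
$G^\sharp$ is the vertex of a span of open maps between $C\times_AP$ and $S$, which
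commutes over $O$ by the uniqueness just noted.
\end{proof}

\subsection{Hybrid systems}
Systems with both discrete and continuous variables define infinite transition
systems, to which Theorem~\ref{Main} applies. Its criterion quantifies over sets of
states, and one may ask for something more elementary. For finitely branching
specifications, finite horizons suffice. We use the notation of the proof of
Lemma~\ref{Absorb}.

\begin{proposition}\label{Compact}
In $\PB$, let $S$ be finitely branching and $P$ arbitrary. The basic problem has a
controller iff for every $(\Lambda,n)$ there is $C$ with
$T(C\times P)\equiv_{\Lambda,n}T(S)$.
\end{proposition}

\begin{proof}
Necessity is clear. Presheaves over $A$ are the models of a first-order theory
with a possibly empty sort for each type $(D,a)$ and a function symbol for each
restriction. By induction on $n$, membership of a state of $T(C)$ of a given type
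in a given $\equiv_{\Lambda,n}$-class is first-order definable. Whether
$T(C\times P)\equiv_{\Lambda,n}T(S)$ depends only on the class of $T(C)$, and there
are finitely many classes. So this condition is a first-order sentence about $C$.
The pairs $(\Lambda,n)$ are directed, so any finitely many of these sentences have
a common model. By the compactness theorem some $C$ satisfies them all, and it is a
controller by \eqref{HM}.
\end{proof}

With infinite branching, even two steps can be problematic. Call a transition
system \emph{piecewise linear} if its states and labels are tuples of reals with a
tag from a finite set, and if its states and transitions are defined by Boolean
combinations of linear inequalities with integer coefficients.

\begin{theorem}\label{CH}
There are piecewise linear transition systems $P$ and $S$, with all runs of length
at most two, such that a transition system $C$ with $C\parallel P\sim S$ exists iff
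$2^{\aleph_0}=\aleph_1$.
\end{theorem}

\begin{proof}
We encode Sierpi\'nski's characterization of the continuum
hypothesis~\cite{Sierpinski}. The labels are $\star$ and the elements of $\R^3$.
Call $(r_1,r_2,r_3)\in\R^3$ \emph{admissible} if
\[
\max(r_1,r_2)>0\qquad\text{and}\qquad
\big(\min(r_1,r_3)\le0\ \text{ or }\ |r_1-r_3|\ge1\big).
\]
The plant moves by $\star$ to any triple $\xi=(x,y,z)$ of distinct reals. There it
enables $(x,y,r)$, $(y,x,r)$ and $(x,z,r)$ for all $r\in\R$, and then it stops. The
specification moves by $\star$ to any $(\xi,r_1,r_2,r_3)$ with $(r_1,r_2,r_3)$
admissible. There it enables exactly $(x,y,r_1)$, $(y,x,r_2)$ and $(x,z,r_3)$, and
then it stops.

Call a real function $f$ on pairs of distinct reals \emph{good} if
$(f(x,y),f(y,x),f(x,z))$ is admissible for all distinct $x,y,z$. Equivalently:
\begin{enumerate}
\item[(a)] for $x\ne y$, either $f(x,y)>0$ or $f(y,x)>0$;
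\item[(b)] for each $x$, positive values of $f(x,\cdot)$ at distinct points differ
by at least $1$.
\end{enumerate}

Suppose $C$ is a controller. Its initial state has a $\star$-successor $c$. For
each $\xi$, the state $(c,\xi)$ is bisimilar to some $(\xi',r_1,r_2,r_3)$, and so
enables the same labels. The three pairs $(x,y),(y,x),(x,z)$, taken as a set,
determine $\xi$. Hence $\xi'=\xi$. It follows that for $x\ne y$ the state $c$
enables exactly one label of the form $(x,y,r)$, and that $f(x,y)=r$ defines a good
function. By (b), each set $F(x)=\{y\mid f(x,y)>0\}$ is countable. If
$2^{\aleph_0}>\aleph_1$, choose $X\subseteq\R$ of cardinality $\aleph_1$ and a real
$y$ outside $X\cup\bigcup_{x\in X}F(x)$. Then (a) gives $X\subseteq F(y)$, which is
impossible.

Suppose conversely that $2^{\aleph_0}=\aleph_1$. Let $C$ move by $\star$ to any
good function $f$, enable there exactly the labels $(x,y,f(x,y))$, and then stop.
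Each state $(f,\xi)$ is bisimilar to $(\xi,f(x,y),f(y,x),f(x,z))$. It remains to
show that every state $(\xi,r_1,r_2,r_3)$ of the specification arises in this way.
Well-order $\R$ in type $\omega_1$, with $x$ and $y$ as the first two elements. Put
$f(x,y)=r_1$, $f(y,x)=r_2$ and $f(x,z)=r_3$, and let $f(x,\cdot)$ and $f(y,\cdot)$
vanish elsewhere. For every other real $t$, let $f(t,\cdot)$ map the countably many
predecessors of $t$ injectively into the positive integers and vanish elsewhere.
This $f$ satisfies (a) and (b).
\end{proof}

Since runs have length at most two, simulation and bisimilarity between finite
products of copies of these $P$ and $S$ are first-order statements about the
ordered field of reals. By Tarski's quantifier elimination, ZFC decides each of
them. The continuum hypothesis is independent of ZFC, if ZFC is consistent. So no
finite combination of such tests is provably equivalent to the existence of a
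controller. An independence phenomenon of a similar kind is known in learning
theory~\cite{BenDavid}.

\subsection{Discussion}
Without faithfulness, simulation has to be replaced by joint simulation. The two
conclusions of Tabuada's theorem then come apart. The simulation criterion, under
changes of mediator, belongs exactly to determinate plants, whereas the choice
$C=S$ belongs to the larger class of idempotent ones. For presheaves, that choice
is also available for every plant when the specification is idempotent and
finitely branching.

Theorem~\ref{Main} constructs its controller among presheaves. We have realized it
in three concrete classes, and Theorem~\ref{Dim} shows that this cannot be done in
general for smooth control systems. We have not characterized the smooth problems
that have smooth controllers, and that question is left open.

\end{document}
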